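# Residual Aggregated Test for Optimal Model Selection in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic linear bandits with arbitrary action sets when the dimension $d$ of the true model is unknown. The minimax regret for known $d$ is of order $d\sqrt T$, whereas the best general adaptive bound is of order $d^2\sqrt T$. We construct an algorithm, called ResAgg, with regret $\widetilde O(d\sqrt T)$ for all $d$ simultaneously. The action sets may be fixed, i.i.d., or chosen by an oblivious adversary. No condition is placed on their size, on covariance eigenvalues, or on the smallest coefficient. The bound follows from an oracle inequality, which also gives the minimax rate $\widetilde O(\sqrt{spT})$ for unknown sparsity $s$ in dimension $p$. ResAgg decides how much to explore by aggregating goodness-of-fit tests of its residuals over a collection of scales. Finally, we show that $d^2\sqrt T$ cannot be improved when the action sets may react to past rewards.

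## 1 Introduction

Model selection is a basic difficulty in bandit learning, since the model determines how much the learner explores. In the standard linear formulation, only the first $d$ features influence the reward, and $d$ is unknown. A learner who knows $d$ can achieve regret $\widetilde O(d\sqrt T)$ on arbitrary action sets, and this is optimal (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Here $\widetilde O$ hides logarithmic factors. To our knowledge, the best bound that holds for all action sets and parameters without knowing $d$ is $\widetilde O(d^2\sqrt T)$, and it has been open whether the extra factor $d$ is necessary.

We show that it is necessary when the action sets react to the learner's observations, and unnecessary otherwise.

**Related work.** Foster et al. (2019, 2020) posed the model selection problem for contextual bandits. With finitely many actions and an eigenvalue condition, they obtained regret $\widetilde O(T^{2/3}d^{1/3})$, using the fact that a model can be tested faster than it can be learned. Muthukumar and Krishnamurthy (2022) and Krishnamurthy et al. (2021) relaxed the distributional conditions, still for finitely many actions.

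For arbitrary action sets, the bound $\widetilde O(d^2\sqrt T)$ follows from corralling (Agarwal et al., 2017; Pacchiano et al., 2020a) or regret balancing (Pacchiano et al., 2020b). Marinov and Zimmert (2021) extended it to reactive contexts. They also proved lower bounds for general policy classes, one of which uses reactive contexts. Ghosh et al. (2021) obtained a leading term $d\sqrt T$, plus a term polynomial in the ambient dimension and in the inverse of the smallest nonzero coefficient. Zhu and Nowak (2022) showed that the finite-action rate $\sqrt{dT}$ cannot be attained adaptively, which does not exclude $d\sqrt T$.

For $s$-sparse parameters in dimension $p$, Abbasi-Yadkori et al. (2012) obtained $\widetilde O(\sqrt{spT})$ with $s$ known, and Jin et al. (2024) obtained $\widetilde O(s\sqrt{pT})$ with $s$ unknown.

Several of our tools are known. Running tests over a grid of scales, instead of selecting one, is the principle of aggregated testing (Baraud et al., 2003; Schrab et al., 2022). Trading the number of sampled items against the effort spent on each is due to Levin (1987), and repeated play of a random direction appears in Lattimore and Hao (2021). Our weights combine the doubling used in online covering (Alon et al., 2009) with a preference for optimistic models, as in Zhang (2022). The use of online regression follows Foster and Rakhlin (2020).

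**Contributions.** We construct an online exploration design which turns any large missed reward into a detectable residual, and an aggregated test which detects this residual with far less data than is needed to learn the model. We prove an oracle inequality for the resulting algorithm (Theorem 3.3). It yields the minimax rates, up to logarithms, for unknown dimension and for unknown sparsity (Corollary 3.4). We then show that both conclusions fail for reactive action sets (Theorem 3.5).

## 2 Notation

The horizon $T\ge2$ is known. In round $t$, the learner sees a context $x_t$, chooses $a_t\in\mathcal A(x_t)$, and receives $y_t\in[0,1]$. Given the past, the law of $y_t$ depends only on $(x_t,a_t)$ and has mean $f^*(x_t,a_t)$. The regret is
$$
R_T:=\mathbb E\sum_{t=1}^T\Big(\sup_{a\in\mathcal A(x_t)}f^*(x_t,a)-f^*(x_t,a_t)\Big).
$$
The contexts are *oblivious* if their sequence, unknown to the learner, is fixed before play. By conditioning, this includes i.i.d. contexts. They are *reactive* if $x_t$ may depend on earlier actions and rewards.

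The learner is given non-empty finite classes $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ of $[0,1]$-valued functions, and real numbers $d_k\ge1$, which satisfy the following assumptions.

- **(A1)** $\ln|\mathcal F_k|\le2^k$, and each $g\in\mathcal F_k$ has a maximising action $\pi_g(x)$ in every context.
- **(A2)** $\mathcal F_k$ lies in an affine space of functions of dimension at most $d_k-1$.
- **(A3)** $d_k\le d_{k+1}\le2d_k$.

The target rate for class $k$ is $B_k:=\sqrt{d_k2^kT}$. We call an index $k^*$ *adequate* if some $g^*\in\mathcal F_{k^*}$ satisfies $T\|g^*-f^*\|_\infty^2\le2^{k^*}$.

Let $K$ be the largest $k$ with $B_k\le T$, or $0$ if there is none. Set
$$
\Lambda:=100\ln(2T),\quad \kappa:=4\Lambda^3,\quad W_k:=T/2^k,\quad \Gamma_k:=\kappa\sqrt{d_kW_k},\quad \Delta_k:=\Gamma_k/W_k .
$$
Then $\Lambda\ge100$, $K\le\Lambda/2$, and $T\Delta_k=2^k\Gamma_k=\kappa B_k$. For $k\le K$ we have $W_k\ge1$ and $\Gamma_k\ge1$.

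## 3 Construction of the algorithm and bounds

The algorithm runs in stages $j=1,\dots,K$. Stage $j$ starts from scratch with exploration budget $m:=2^j$, and ends when a test rejects. We first describe one stage, and then the test.

### 3.1 Single stage

**Predictor.** An independent fair coin labels each round as a *learning round* or a *test round*. Let $\nu:=\sum_{k\le K}2^{-k}\,\mathrm{Unif}(\mathcal F_k)$. The predictor $\widehat f_t$ is the average of the functions $g\in\mathcal F_K$ with weights proportional to
$$
\nu(g)\exp\Big(-\tfrac12\sum_{t'}\big(g(x_{t'},a_{t'})-y_{t'}\big)^2\Big),
$$
where $t'$ ranges over the earlier learning rounds of the stage. The *greedy action* maximises $\widehat f_t(x_t,\cdot)$ over $\{\pi_g(x_t):g\in\mathcal F_K\}$. We write $\widehat v_t$ for its predicted value.

**Candidates and blocks.** A *candidate of class $k$* is a pair $c=(k,g)$ with $j\le k\le K$ and $g\in\mathcal F_k$. It proposes the action $a_{t,c}:=\pi_g(x_t)$, and is *active* in round $t$ if $g(x_t,a_{t,c})>\widehat v_t+\Delta_k$. Its discrepancy is
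$$
\delta_{t,c}:=(g-\widehat f_t)(x_t,a_{t,c})\,\mathbb 1(c\text{ is active in round }t).
$$
For an active candidate, $\Delta_k<\delta_{t,c}\le1$ and
$$
g(x_t,a_{t,c})-\widehat v_t\le\delta_{t,c},\qquad \widehat v_t-\widehat f_t(x_t,a_{t,c})\le\delta_{t,c}. \tag{1}
$$

The test rounds in which $c$ is active are split into consecutive *blocks*. A block *closes* as soon as its discrepancies sum to at least $\Gamma_k$. Every block therefore has at most $2W_k$ rounds and total discrepancy at most $2\Gamma_k$.

For a closed block $b$ of $c=(k,g)$ and a $[0,1]$-valued function $h$, define the normalised residual
$$
z_b(h):=\frac1{\kappa\sqrt{W_k}}\sum_{t\in b}(h-\widehat f_t)(x_t,a_{t,c}).
$$
By construction,
$$
d_k\le z_b(g)^2\le4d_k,\qquad z_b(h)^2\le4W_k/\kappa^2\le T. \tag{2}
$$

**Weights.** A candidate $c$ of class $k$ starts with *weight* $w_c=1/(d_k|\mathcal F_k|)$ and *exposure* $X_c=0$. Blocks which close in a round are processed at the end of that round, in a fixed order. A block $b$ of $c$ is processed as follows.

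1. Record its *mass* $\omega_b:=w_c$, then double $w_c$.
2. For every $h\in\mathcal F_k$, add $\omega_bz_b(h)^2$ to $X_{(k,h)}$, and multiply $w_{(k,h)}$ by $\exp(-\omega_bz_b(h)^2)$.
3. Every candidate with exposure at least $m$ *retires*: its weight is set to zero permanently.

Let $w_{t,c}$ be the weight at the start of round $t$, and set
$$
q_{t,c}:=\Lambda^{-2}w_{t,c}\,\mathbb 1(c\text{ is active in round }t).
$$
In a learning round, the learner follows candidate $c$ with probability $q_{t,c}$, and otherwise plays the greedy action. We denote the resulting law of the action by $P_t$.

**Proposition 3.1.** *Assume (A1)–(A3). For any contexts, coins and $[0,1]$-valued predictors, the following hold at the end of every round of stage $j$.*

*(i) In each class, the closed blocks have total mass at most $m\Lambda$, and the candidates have total weight at most $\Lambda$.*

*(ii) A candidate $c$ of class $k$ which has not retired satisfies $\sum_{t\text{ test}}\delta_{t,c}\le7\kappa B_k$.*

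*(iii) $\sum_{t\text{ test}}\sum_cq_{t,c}\delta_{t,c}\le3\kappa B_j$.*

The proof is in Appendix B.1. Part (i) gives $\sum_cq_{t,c}\le1/2$, so $P_t$ is well defined. Part (ii) bounds the reward that can be missed before the correct candidate retires. Part (iii) shows that exploring all the classes together costs only the target rate of the smallest one.

### 3.2 Aggregated test

If the correct candidate retires, then $\sum_b\omega_bz_b(f^*)^2$ is at least of order $m$. This sum may come from many small residuals, which are found by following a few blocks closely. It may also come from rare large residuals, which are found by following many blocks loosely. We aggregate over all the intermediate cases, using the scales
$$
\mathcal R_k:=\{1,2,4,\dots\}\cap[1,W_k/\Lambda^4].
$$

For each candidate $c$ of class $k$, each $i\ge1$ and each $r\in\mathcal R_k$, draw an independent Poisson process of intensity $r$ on $(0,\infty)$. Each of its points $U$ is a *probe* of scale $r$ for the $i$-th block of $c$. The probe is *live* in round $t$ if $t$ belongs to that block and $U\le w_{t,c}$.

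The *load* of a test round is the sum of $1/r$ over its live probes. If the load is at most $\Lambda^3$, the learner selects at most one live probe, each with probability $1/(r\Lambda^3)$, and follows its candidate. If no probe is selected, or the load exceeds $\Lambda^3$, the learner plays the greedy action.

When a block $b$ of class $k$ closes, its probes with $U\le\omega_b$ are *complete*. A weight cannot increase during a block of its candidate, so these probes were live throughout $b$. A complete probe of scale $r$ computes
$$
\widehat z:=\frac{r\Lambda^3}{\kappa\sqrt{W_k}}\sum_{t\in b:\ \text{probe selected}}\big(y_t-\widehat f_t(x_t,a_t)\big),
$$
and raises an *alarm* if $|\widehat z|>2\sqrt r/\Lambda$. The aggregated test *rejects* once the stage has produced at least $m\Lambda$ alarms.

> **Algorithm 1: ResAgg**
>
> For $j=1,\dots,K$, set $m=2^j$ and reset the predictor, candidates and probes. Repeat the following until the test rejects:
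>
> 1. Observe $x_t$, and compute $\widehat f_t$ and the active candidates.
> 2. Toss the coin. In a learning round, play $a_t\sim P_t$ and update the predictor.
> 3. In a test round, play according to the live probes. Then process the blocks which close, and count their alarms.
>
> After stage $K$, play arbitrarily. Stop after round $T$.

To analyse a stage, we condition on the history before it and let it run until round $T$, ignoring rejection. Let $\tau$ be the round in which the test rejects. Given an adequate $k^*\le K$, let $t^*$ be the round in which $c^*:=(\max\{j,k^*\},g^*)$ retires. Each time is $\infty$ if the event does not occur.

**Proposition 3.2.** *Assume (A1)–(A3) and oblivious contexts, and let $k^*\le K$ be adequate.*

*(i) (Level) If $j\ge k^*$, then $\mathbb P(\tau<\infty)\le1/4$.*

*(ii) (Power) For every $j$, $\mathbb P(\tau>t^*)\le1/T$.*

Proposition 3.2 is proved in Appendix B.2. It says that the budget is increased by the time the correct candidate retires, and is rarely increased once it is sufficient. This leads to our main result.

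**Theorem 3.3.** *Assume (A1)–(A3) and oblivious contexts. There is a universal constant $C$ such that, for every adequate index $k^*$, ResAgg satisfies*
$$
R_T\le C\ln^4(2T)\,\sqrt{d_{k^*}2^{k^*}T}.
$$

The proof is in Appendix B.3. The bound depends neither on the number of actions nor on the classes larger than $\mathcal F_{k^*}$.

### 3.3 Dimension and sparsity selection

Fix any norm on $\mathbb R^p$. Let each context be a non-empty compact set of actions in the unit ball of the dual norm, and let the rewards lie in $[-1,1]$. For $\|\theta\|\le1$, write $\varepsilon(\theta):=\sup_{x,a}|f^*(x,a)-\langle a,\theta\rangle|$.

**Corollary 3.4.** *For oblivious action sets, each of the following is achieved by an algorithm which knows only $T$, $p$ and the norm. The constant $C$ is universal.*

*(i) For every $d\ge1$ and every $\|\theta\|\le1$ supported on the first $d$ coordinates,*
$$
R_T\le C\ln^{9/2}(2T)\,\big(d+T\varepsilon(\theta)^2\big)\sqrt T .
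$$

*(ii) For every $s\ge1$ and every $\|\theta\|\le1$ with at most $s$ nonzero coordinates,*
$$
R_T\le C\ln^{9/2}(2pT)\,\big(\sqrt{spT}+\varepsilon(\theta)\sqrt p\,T\big).
$$

The proof is in Appendix B.4. For well-specified models the bounds are $\widetilde O(d\sqrt T)$ and $\widetilde O(\sqrt{spT})$. Up to logarithms, these are the worst-case rates of a learner who is told $d$ or $s$, even on a fixed action set (Dani et al., 2008; Lattimore and Szepesvári, 2020, Chapter 24).

### 3.4 Lower bound for reactive action sets

We now use the Euclidean norm and rewards in $\{-1,1\}$ with mean $\langle a,\theta\rangle$.

**Theorem 3.5.** *Let $p\ge d\ge21$ and $B>0$. There is a reactive rule for choosing the action sets, not depending on $\theta$, with the following property. Suppose an algorithm has $R_T\le B$ for every $\|\theta\|_2\le1$ supported on the first coordinate. Then, for some $\|\theta\|_2\le1$ supported on the first $d$ coordinates,*
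$$
R_T\ge T\min\Big\{\frac1{40},\frac{(d-1)^2}{8000B}\Big\}.
$$

The proof is in Appendix B.5. Taking $B=\widetilde O(\sqrt T)$ forces regret $\widetilde\Omega(\min\{T,d^2\sqrt T\})$, so the corralling rate is optimal for reactive action sets. Taking $d=p$ and $B=\widetilde O(\sqrt{pT})$ forces regret $\widetilde\Omega(\min\{T,p^{3/2}\sqrt T\})$, which matches the rate $s\sqrt{pT}$ at $s=p$.

## 4 Implementation and limitations

Our results concern statistical cost. ResAgg keeps a weight for every candidate, so its running time in Corollary 3.4 is exponential in the largest dimension or sparsity considered. We do not know whether the same rates are attainable in polynomial time with a linear optimisation oracle. The bounds hold in expectation and for bounded rewards, and we have not optimised constants or logarithms.

# Supplementary material

## A Background results

- **(F1) Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Chapter 3). For square loss on $[0,1]$, take learning rate $1/2$ and initial weights $\nu$ of total mass at most one. The cumulative loss of the weighted average exceeds that of any $g$ by at most $2\ln(1/\nu(g))$.
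- **(F2) Barycentric spanners** (Awerbuch and Kleinberg, 2008). A finite family of vectors of rank $D$ has $D$ members which generate every member with coefficients in $[-1,1]$.
- **(F3) Bernstein and Chernoff bounds.** Let $S$ be a sum of independent centred variables, each bounded by $2$ in absolute value, with total variance at most $v$. Then $\mathbb P(|S|>\sqrt{2vx}+4x/3)\le2e^{-x}$. A Poisson variable with mean at least $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
- **(F4) Brascamp–Lieb inequality** (Brascamp and Lieb, 1976). A density proportional to $\exp(-\|\vartheta\|_2^2/(2\sigma^2))$ times a log-concave function has covariance at most $\sigma^2I$.

## B Proofs

### B.1 Proof of Proposition 3.1

We use a weighted form of the elliptical potential argument, once forwards and once backwards in time.

**Lemma B.1.** *Let $Z$ be an $n\times n$ matrix of rank at most $d$, where $d\ge1$, with $Z_{ii}^2\ge d$ and $Z_{li}^2\le T$ for all $l,i$. Let $\omega_1,\dots,\omega_n\ge0$ have sum $S$, and set $Y_i:=\sum_{l\le i}\omega_lZ_{li}^2$. Then*
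$$
\sum_{i=1}^n\frac{\omega_i}{1+Y_i}\le\ln(1+SdT).
$$

*Proof.* Let $D$ be the rank. Applying (F2) to the columns gives $Z_{li}=\langle u_l,v_i\rangle$, with $u_l,v_i\in\mathbb R^D$, $\|u_l\|_2^2\le DT$ and $\|v_i\|_2^2\le D$.

Put $V_i:=I/D+\sum_{l\le i}\omega_lu_lu_l^\top$, so that $v_i^\top V_iv_i\le1+Y_i$. By Cauchy–Schwarz, $d\le Z_{ii}^2\le(1+Y_i)\,u_i^\top V_i^{-1}u_i$. Hence
$$
\frac{d\,\omega_i}{1+Y_i}\le\omega_iu_i^\top V_i^{-1}u_i=1-\frac{\det V_{i-1}}{\det V_i}\le\ln\frac{\det V_i}{\det V_{i-1}}.
$$
Sum over $i$, and use $\det V_n/\det V_0\le(\operatorname{tr}V_n)^D\le(1+SDT)^D$ together with $D\le d$. ∎

Fix a class $k$. Processing a block of mass $\omega$ can increase only the weight of its own candidate. By (2), the new value is at most $2\omega e^{-\omega d_k}\le1/d_k$. Thus, initially and after each block is processed,
$$
w_c\le1/d_k. \tag{3}
$$

**(i)** Number the closed blocks of class $k$ in processing order, and let $(k,g_i)$ be the candidate of block $i$. Set $Z_{li}:=z_l(g_i)$. Each $z_l$ is affine, so $Z$ has rank at most $d_k$ by (A2). By (2), Lemma B.1 applies with $d=d_k$.

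If $\omega_i>0$, then $(k,g_i)$ had exposure below $m$ just before block $i$ was processed. That block adds at most $4$, by (2) and (3). So $Y_i\le m+4$, and the total mass satisfies
$$
S\le(m+5)\ln(1+Sd_kT).
$$
Let $\xi:=S/m$. Since $m\ge2$ and $md_k\le2^kd_k\le T$,
$$
\xi\le3.5\ln(1+\xi T^2)\le3.5\ln(1+\xi)+7\ln T\le\xi/2+4+7\ln T.
$$
Therefore $\xi\le8+14\ln T\le\Lambda$.

For the weights, note that doubling adds exactly $\omega_i$ to the weight of $(k,g_i)$. This increment is then multiplied by at most $e^{-Y_i'}$, where $Y'_i:=\sum_{l\ge i}\omega_lZ_{li}^2$. The initial weights sum to at most one. Applying Lemma B.1 to the blocks in reverse order gives
$$
\sum_{g\in\mathcal F_k}w_{(k,g)}\le1+\sum_i\omega_ie^{-Y_i'}\le1+\sum_i\frac{\omega_i}{1+Y'_i}\le1+\ln(1+\Lambda T^2)\le\Lambda .
$$

**(ii)** If $c$ has closed $n$ blocks and has not retired, then $w_c=2^ne^{-X_c}/(d_k|\mathcal F_k|)$ and $X_c<m\le2^k$. By (3),
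$$
n\ln2\le\ln|\mathcal F_k|+X_c\le2^{k+1},
$$
so $n\le3\cdot2^k$. Including its unfinished block, the total discrepancy of $c$ is at most $(2n+1)\Gamma_k\le7\kappa B_k$.

**(iii)** During its first block, a candidate has at most its initial weight. During a later block, its weight is at most twice the mass of its previous block. Hence
$$
\sum_{t\text{ test}}\ \sum_{c\text{ of class }k}w_{t,c}\delta_{t,c}\le2\Gamma_k(1+2S)\le6m\Lambda\Gamma_k .
$$
By (A3), $d_k/2^k\le d_j/2^j$, so $m\Gamma_k\le m\Gamma_j=\kappa B_j$. Summing over at most $\Lambda/2$ classes and dividing by $\Lambda^2$ gives the claim. ∎

### B.2 Proof of Proposition 3.2

Let $\mathcal L$ be the $\sigma$-field generated by all the coins of the stage and by the actions and rewards of its learning rounds, up to round $T$. The contexts are fixed, so the predictors, blocks, weights, masses and $t^*$ are $\mathcal L$-measurable. The Poisson processes are independent of $\mathcal L$. Given $\mathcal L$ and these processes, the pairs (selected probe, reward) are independent across test rounds. This is where obliviousness is needed.

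**Regression error.** Let $\mathcal E_t:=\sum_aP_t(a)(\widehat f_t-f^*)^2(x_t,a)$. We have $\ln(1/\nu(g^*))\le2\cdot2^{k^*}$. Taking expectations in (F1) gives
$$
\mathbb E\sum_{t\text{ learning}}\mathcal E_t\le4\cdot2^{k^*}+T\|g^*-f^*\|_\infty^2.
$$
Since $\mathcal E_t$ is determined before the coin of round $t$,
$$
\mathbb E\sum_{t\text{ test}}\mathcal E_t=\mathbb E\sum_{t\text{ learning}}\mathcal E_t\le5\cdot2^{k^*}. \tag{4}
$$

**Accuracy of the probes.** Given $\mathcal L$, an active candidate $c$ has a Poisson number of live probes of scale $r$ in test round $t$, with mean $rw_{t,c}$. These numbers are independent across $(c,r)$. There are at most $\Lambda/2$ classes and at most $\Lambda/2$ scales, and $r(e^{1/r}-1)\le2$. Proposition 3.1(i) therefore gives
$$
\mathbb E\big[e^{\text{load}}\mid\mathcal L\big]\le\exp\Big(2\sum_{c,r}w_{t,c}\Big)\le e^{\Lambda^3/2}.
$$
Thus all loads are at most $\Lambda^3$, except with probability at most $Te^{-\Lambda}$.

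Condition on $\mathcal L$ and on Poisson processes for which this holds. Consider a complete probe of scale $r$ for a block $b$ of class $k$, and let $N:=W_k/(r\Lambda^3)\ge\Lambda$. The probe is selected in each round of $b$ with probability exactly $1/(r\Lambda^3)$, so $\widehat z$ has mean $z_b(f^*)$.

The sum defining $\widehat z$ has independent terms in $[-1,1]$, with total variance at most $2N$. By (F3), it deviates from its mean by more than $4\sqrt{N\Lambda}$ with probability at most $2e^{-\Lambda}$. Otherwise, after rescaling,
$$
|\widehat z-z_b(f^*)|\le4\sqrt r\,\Lambda^2/\kappa=\sqrt r/\Lambda. \tag{5}
$$

Given $\mathcal L$, the expected number of complete probes is
$$
\sum_b\omega_b\sum_rr\le K\cdot m\Lambda\cdot2T/\Lambda^4\le T^2.
$$
Let $\mathcal G$ be the event that all complete probes satisfy (5). A union bound gives $\mathbb P(\mathcal G^c)\le3T^2e^{-\Lambda}\le1/(8T)$. On $\mathcal G$, an alarm implies $|z_b(f^*)|>\sqrt r/\Lambda$, and $|z_b(f^*)|>3\sqrt r/\Lambda$ implies an alarm.

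**(i)** Let $N^+$ be the number of complete probes with $r<\Lambda^2z_b(f^*)^2$. On $\mathcal G$, it bounds the number of alarms. Summing over dyadic scales,
$$
\mathbb E[N^+\mid\mathcal L]\le2\Lambda^2\sum_b\omega_bz_b(f^*)^2 .
$$
For a block $b$ of $c$, we have $|b|\le2W_k$, and $\omega_b\le\Lambda^2q_{t,c}$ for all $t\in b$. By Cauchy–Schwarz,
$$
\omega_bz_b(f^*)^2\le\frac{2\Lambda^2}{\kappa^2}\sum_{t\in b}q_{t,c}\,(f^*-\widehat f_t)^2(x_t,a_{t,c}).
$$
The blocks of one candidate are disjoint, so the right-hand sides sum to at most $(2\Lambda^2/\kappa^2)\sum_{t\text{ test}}\mathcal E_t$. By (4),
$$
\mathbb EN^+\le20\Lambda^42^{k^*}/\kappa^2\le2^{k^*}\le m.
$$
Markov's inequality gives $\mathbb P(\tau<\infty)\le1/\Lambda+\mathbb P(\mathcal G^c)\le1/4$.

**(ii)** Condition on $\mathcal L$, and suppose $t^*<\infty$. Let $k:=\max\{j,k^*\}$. The sums below range over the blocks of class $k$ closed by the end of round $t^*$.

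Retirement gives $\sum_b\omega_bz_b(g^*)^2\ge m$. Adequacy gives
$$
|z_b(g^*)-z_b(f^*)|\le2\sqrt{W_k}\,\|g^*-f^*\|_\infty/\kappa\le2/\kappa\le1/\Lambda .
$$
Since $\sum_b\omega_b\le m\Lambda$, we obtain $\sum_b\omega_bz_b(f^*)^2\ge m/2-m/\Lambda$.

Call $b$ *visible* if $|z_b(f^*)|>3/\Lambda$. The other blocks contribute at most $9m/\Lambda$, so
$$
\sum_{b\text{ visible}}\omega_bz_b(f^*)^2\ge m/2-10m/\Lambda\ge2m/5 .
$$
For a visible block, let $r_b\ge1$ be the largest power of two strictly below $\Lambda^2z_b(f^*)^2/9$. Then $r_b\ge\Lambda^2z_b(f^*)^2/18$. By (2), $r_b\le W_k/\Lambda^4$, so $r_b\in\mathcal R_k$.

The total number of complete probes of scale $r_b$ on visible blocks $b$ is Poisson, with mean
$$
\sum_{b\text{ visible}}r_b\omega_b\ge m\Lambda^2/45\ge2m\Lambda.
$$
By (F3), it exceeds $m\Lambda$ except with probability at most $e^{-\Lambda/2}$. On $\mathcal G$, each of these probes raises an alarm by the end of round $t^*$. Averaging over $\mathcal L$ gives
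$$
\mathbb P(\tau>t^*)\le e^{-\Lambda/2}+\mathbb P(\mathcal G^c)\le1/T. \qquad∎
$$

### B.3 Proof of Theorem 3.3

If $k^*>K$, then $R_T\le T<B_{k^*}$. Otherwise, fix a stage $j\le K$, condition on the history before it, and let $k:=\max\{j,k^*\}$. The regret of round $t$ is at most
$$
\underbrace{\Big(\sup_af^*(x_t,a)-\widehat v_t\Big)_+}_{\mathrm I_t}+\underbrace{\widehat v_t-\widehat f_t(x_t,a_t)}_{\mathrm{II}_t}+\underbrace{|\widehat f_t-f^*|(x_t,a_t)}_{\mathrm{III}_t}.
$$
All three terms are nonnegative. We sum the first until round $\min\{\tau,T\}$, and the other two over the run continued until $T$.

**First term.** By (1) and the definition of an active candidate,
$$
\mathrm I_t\le\|g^*-f^*\|_\infty+\Delta_k+\delta_{t,c^*}.
$$
Both $\delta_{t,c^*}$ and the event $\{t\le\tau\}$ are determined before the coin of round $t$. Proposition 3.1(ii) covers the rounds before $t^*$, and round $t^*$ adds at most one. With Proposition 3.2(ii),
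$$
\mathbb E\sum_{t\le\tau}\delta_{t,c^*}=2\,\mathbb E\sum_{t\le\tau,\ t\text{ test}}\delta_{t,c^*}\le2\big(7\kappa B_k+1+T\,\mathbb P(\tau>t^*)\big)\le14\kappa B_k+4 .
$$
Since $T\|g^*-f^*\|_\infty\le B_k$ and $T\Delta_k=\kappa B_k$, we get $\mathbb E\sum_{t\le\tau}\mathrm I_t\le15\kappa B_k+B_k+4$.

**Second term.** Given $\mathcal L$, a test round follows an active candidate $c$ with probability at most
$$
\sum_r\frac{rw_{t,c}}{r\Lambda^3}\le q_{t,c}. \tag{6}
$$
A learning round follows it with probability $q_{t,c}$, and the greedy action has $\mathrm{II}_t=0$. By (1) and Proposition 3.1(iii),
$$
\mathbb E\sum_t\mathrm{II}_t\le\mathbb E\sum_t\sum_cq_{t,c}\delta_{t,c}=2\,\mathbb E\sum_{t\text{ test}}\sum_cq_{t,c}\delta_{t,c}\le6\kappa B_j .
$$

**Third term.** The law $P_t$ gives probability at least $1/2$ to the greedy action. With (6), the law of $a_t$ in a test round, given $\mathcal L$, is therefore at most $2P_t$. By (4), $\mathbb E\sum_t\mathrm{III}_t^2\le15\cdot2^{k^*}$. Cauchy–Schwarz gives $\mathbb E\sum_t\mathrm{III}_t\le4B_k$.

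**Summing over stages.** The three bounds show that stage $j$ has conditional expected regret at most $22\kappa B_{\max\{j,k^*\}}$. The same holds for the final arbitrary play, viewed as stage $K+1$, because $T<B_{K+1}$.

By Proposition 3.2(i), stage $k^*+i$ is reached with probability at most $4^{-i}$. By (A3), $B_{k^*+i}\le2^iB_{k^*}$. Hence
$$
R_T\le22\kappa\Big(k^*+\sum_{i\ge1}2^{-i}\Big)B_{k^*}\le88\Lambda^4B_{k^*}. \qquad∎
$$

### B.4 Proof of Corollary 3.4

Rescale the rewards by $y\mapsto(1+y)/2$, which halves the regret. Identify $\theta$ with the function $(1+\langle a,\theta\rangle)/2$. The unit ball of an $i$-dimensional normed space contains a $(1/T)$-net of size at most $(3T)^i$. Let $\mathcal N_0:=\{0\}$.

**(i)** Let $\mathcal N_i$ be such a net for the vectors supported on the first $i$ coordinates. With $\lambda:=\ln(6T)$, define
$$
\mathcal F_k:=\bigcup_{0\le i\le\min\{p,\,2^k/\lambda\}}\mathcal N_i,\qquad d_k:=1+2^k/\lambda .
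$$
Assumptions (A1)–(A3) hold, since $\sum_{i\le l}(3T)^i\le(6T)^l$.

Let $n:=d+T\varepsilon(\theta)^2$, and let $k^*$ be the smallest index with $2^{k^*}\ge\lambda n$. Then $\mathcal N_d\subseteq\mathcal F_{k^*}$, so some $g^*\in\mathcal F_{k^*}$ satisfies
$$
T\|g^*-f^*\|_\infty^2\le T\big(\varepsilon(\theta)+1/T\big)^2/4\le n.
$$
Thus $k^*$ is adequate. Also $2^{k^*}\le2\lambda n$ and $d_{k^*}\le3n$, and Theorem 3.3 gives the bound.

**(ii)** Let $\mathcal N_i$ be the union of such nets over all supports of size $i$, so that $|\mathcal N_i|\le(3pT)^i$. Define $\mathcal F_k$ as above with $\lambda:=\ln(6pT)$, and take $d_k:=p+1$. With $n:=s+T\varepsilon(\theta)^2$, the same choice of $k^*$ is adequate, and $B_{k^*}\le2\sqrt{\lambda pnT}$. Theorem 3.3 gives the bound. ∎

### B.5 Proof of Theorem 3.5

Set
$$
n:=d-1\ge20,\qquad\alpha:=\min\Big\{\frac12,\frac{n^2}{400B}\Big\},\qquad\sigma:=\frac\alpha{\sqrt n},\qquad\Delta:=\frac\alpha{20}.
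$$
We consider parameters $\theta=(\Delta,\vartheta)$ with $\vartheta\in\mathbb R^n$, padded with zeros. The prior on $\vartheta$ is the Gaussian law $N(0,\sigma^2I)$ conditioned on $[-\sigma,\sigma]^n$. Then $\|\vartheta\|_2\le\alpha$ and $\|\theta\|_2\le1$. Moreover,
$$
\mathbb E\|\vartheta\|_2^2\ge n\sigma^2e^{-1/2}/3\ge\alpha^2/5 .
$$

**Action sets.** Call an action $(0,v)$ *risky*. Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of the prior reweighted by $\prod_{t'}(1+y_{t'}\langle v_{t'},\vartheta\rangle)$, where $t'$ ranges over the earlier rounds with a risky action $(0,v_{t'})$. These are functions of the past actions and rewards only. The action set of round $t$ is
$$
\{(1,0)\}\cup\{(0,v):\|v\|_2\le1,\ \langle v,\mu_t\rangle=0\}.
$$

**Equality of laws.** When $\vartheta$ is drawn from the prior, the reweighted law is the posterior. Given the history, every risky reward therefore has mean zero, and the action $(1,0)$ has mean $\Delta$. The rewards are binary, so the whole history has the same law as under $\theta=(\Delta,0)$.

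Under that parameter, each risky play costs $\Delta$. The number $N$ of risky plays therefore satisfies $\mathbb EN\le B/\Delta$ in both experiments.

**Regret under the prior.** The likelihood is log-concave, so $\Sigma_t\preceq\sigma^2I$ by (F4). We have $\mu_1=0$. Since $\langle v_t,\mu_t\rangle=0$, a risky round gives $\mu_{t+1}=\mu_t+y_t\Sigma_tv_t$, where $y_t$ is conditionally a fair sign. Other rounds leave $\mu_t$ unchanged. Thus
$$
\mathbb E\|\mu_t\|_2^2\le\sigma^4\,\mathbb EN\le\frac{20\alpha^3B}{n^2}\le\frac{\alpha^2}{20}.
$$

Let $\Pi_t$ be the orthogonal projection onto $\mu_t^\perp$. The best risky action has value $\|\Pi_t\vartheta\|_2$. The component of $\vartheta$ along $\mu_t$ has posterior second moment at most $\|\mu_t\|_2^2+\sigma^2$, and $\sigma^2\le\alpha^2/20$. Since $\|\Pi_t\vartheta\|_2\le\alpha$,
$$
\mathbb E\|\Pi_t\vartheta\|_2\ge\frac{\mathbb E\|\Pi_t\vartheta\|_2^2}{\alpha}\ge\frac1\alpha\Big(\frac{\alpha^2}5-\frac{\alpha^2}{20}-\frac{\alpha^2}{20}\Big)=2\Delta .
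$$

The learner's expected reward is at most $\Delta$ in every round. The regret averaged over the prior is therefore at least $T\Delta$, and so some $\vartheta$ has regret at least $T\Delta$. This is the stated bound. ∎
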